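# Beyond Weak Regret in Correlated Markovian Environments: Nearly Horizon-Free Learning from Smoothed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit whose rewards depend on a hidden state, which moves according to a Markov chain selected by the arm being played. The learner receives one smoothed reward at the end of each long epoch. Fiez, Sekar and Ratliff (2018) competed with the best fixed arm in this model and asked about stronger benchmarks. We show that one can compete with every sequence of arms and, more generally, with every time-varying controller that reacts to signals using bounded memory. For fixed numbers of arms, states and memory values, the regret over $n$ epochs of length at most $H$ is $\sqrt n\,\mathrm{polylog}(nH)$. No observability, identifiability or mixing condition is needed. A similar bound holds when an adversary supplies a different environment in every epoch. Both results follow from a structural theorem: a fixed list of $\mathrm{polylog}(H/\varepsilon)$ controllers determines the value of every controller in every environment, linearly and within $\varepsilon$. We also show that a factor $(\log H)^{\Omega(S)}$ is unavoidable in episodic learning with $S$ hidden states. When the state is observed, the dependence on $H$ is known to be removable.

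## 1. Introduction

A platform that interacts with a user also changes that user. Repeated offers cause fatigue, and one recommendation prepares the ground for another. Fiez, Sekar and Ratliff (2018) model this by a hidden state whose transition matrix depends on the arm, with rewards reported only as an average over an epoch. Their algorithms find the best arm to play forever. In such an environment, however, most of the available reward may come from playing arms in the right order. Their paper closes by asking for guarantees against state-dependent policies, and against a benchmark that re-optimizes along the realized history.

Three obstacles stand in the way.

***Many competitors.*** With $m$ arms, an epoch of length $H$ admits $m^H$ schedules. Trying one of them returns a single number.

***No identification and no forgetting.*** The rewards need not determine the hidden dynamics. Even if each arm mixes quickly, a switching schedule can preserve information for an entire epoch.

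***Long epochs.*** In the original model the epoch length grows linearly, so $H$ is comparable to the number $n$ of observations. A bound as mild as $\sqrt{Hn}$ is then vacuous.

The last obstacle connects the problem to a basic question in reinforcement learning: is a long horizon statistically harder than a short one, once the total reward is normalized (Jiang and Agarwal, 2018)? For finitely many observed states the answer is no. Our objective is to answer this question when the state is hidden.

### 1.1 Contributions and Organization

We ask: *can a learner that sees one reward per epoch compete with all switching policies, at a cost that barely depends on the epoch length?*

Let there be $m$ arms and $S$ hidden states, and let controllers have $M$ memory values. Throughout, $\mathcal D(x)$ denotes a quantity satisfying
$$
\mathcal D(x)\le \big(mSM\log(3x)\big)^{C\,mMS^3}
$$
for an absolute constant $C$. We prove the following results.

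1. **A universal test set (Theorem 2).** There are $\mathcal D(H/\varepsilon)$ controllers whose values determine the value of every controller within $\varepsilon$. The formula is linear and is the same in all environments.
2. **Regret on a single trajectory (Theorem 3).** The algorithm EpochSampling has regret $\sqrt n\,\mathcal D(nH)$ against an oracle that knows the environment and, in every epoch, chooses the best controller given the history. The transition matrices are arbitrary. If each arm is ergodic, we also compete with the best controller started from stationarity (Corollary 2).
3. **Changing environments (Theorem 4).** The algorithm EpochExp has regret $\sqrt n\,\mathcal D(nH)$ against the best controller in hindsight, even if dynamics and rewards change arbitrarily between epochs.
4. **Limits (Theorem 5 and Proposition 2).** In the setting of item 3, regret $\sqrt n\,(\log H)^{\Omega(S)}$ is unavoidable even if the environment never changes. Without a memory bound, the regret in that setting can be linear for order $\sqrt H$ epochs.

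The main tool is a stability theorem for products of stochastic matrices (Theorem 1). Such a product stays bounded under *complex* perturbations of relative size $1/\mathrm{polylog}(H)$ that preserve row sums. The value of a controller is a polynomial of degree up to $H$ in the transition probabilities. Stability lets us replace it by a polynomial of logarithmic degree on each of polylogarithmically many cells, and the cells do not depend on the controller.

Section 2 gives the model, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 lists open questions. Appendix A collects notation. The theorems in Section 3 are followed by sketches, and all theorems are proved in full in Appendix B.

### 1.2 Background and Related Work

Fiez et al. (2018) and, more recently, Hira et al. (2026) study bandits with unobserved Markov states against the best fixed arm. Malik et al. (2022) compete with all arm sequences when rewards depend on counts of recent plays, so that the state is known to the learner.

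Our environment is a partially observable Markov decision process (POMDP). General methods for POMDPs need exponentially many samples in the horizon (Kearns et al., 1999). This is unavoidable if the number of states grows with the horizon (Krishnamurthy et al., 2016). Better guarantees rely on conditions that make the hidden model recoverable from step-by-step observations (Azizzadenesheli et al., 2016; Jafarnia-Jahromi et al., 2022; Liu et al., 2022; Xiong et al., 2022; Russo et al., 2025). Closest in spirit is the work of Sekhari et al. (2021), who extrapolate values of stationary policies in low-rank processes at a cost polynomial in $H$, with exponent governed by the rank.

With observed states, Wang et al. (2020) obtained polylogarithmic dependence on $H$. Li et al. (2021) and Zhang et al. (2022) removed the dependence altogether. Zhou et al. (2023) obtain a nearly horizon-free bound with a hidden context that is revealed after each episode. Work on trajectory-level rewards, such as Efroni et al. (2021), lets the learner see the states. We know of no earlier bound polylogarithmic in $H$ for general hidden-state dynamics.

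The proof of Theorem 1 adapts the collision and width-reduction argument that Brody and Verbin (2010) and Steinberger (2013) developed for the coin problem in branching programs. The Fourier growth bound of Chattopadhyay et al. (2018) gives a closely related form of complex stability for programs reading uniform bits. We give a direct proof for arbitrary stochastic matrices and relative perturbations. The universal test set and its consequences for learning are the main new contributions. For a single homogeneous chain, stability of the stationary law under relative perturbations is classical (O'Cinneide, 1993). Gordon and Sonin (2009) show how much less regular inhomogeneous chains can be.

Our algorithms follow known templates: optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022), the decoupling inequality of Russo and Van Roy (2016), and exponential weights for linear bandits (Bubeck et al., 2012). We include their analyses in the form we need.

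## 2. Preliminaries

### 2.1 Problem Statement

The arms are $[m]$ and the states are $\Theta=[S]$, with $m,S\ge2$. An *environment* $E$ consists of:

- transition matrices $P_1,\dots,P_m$;
- reward distributions on $[0,1]$ with means $r(\theta,j)$;
- a signal map $\phi:\Theta\to[S]$;
- an initial distribution $\beta$.

At iteration $t$ the signal $\phi(\theta_t)$ is emitted and an arm $j_t$ is played. A reward with mean $r(\theta_t,j_t)$ is drawn and, independently, $\theta_{t+1}\sim P_{j_t}(\theta_t,\cdot)$.

A *controller* $\sigma$ of length $\tau$ is a sequence of maps $\sigma_t:[M]\times[S]\to[m]\times[M]$ for $t\le\tau$. Each map sends the current memory and signal to an arm and the next memory. The memory starts at $1$. We write $\Sigma_\tau$ for the set of these controllers, and $\Sigma_{\le H}$ for those of length at most $H$.

**Remark 1.** If $\phi$ is constant, we recover the environment of Fiez et al. (2018), and the controllers with $M=1$ are all sequences of arms. If $\phi$ is the identity, they are all time-varying state-dependent policies. Noisy signals are covered by including the signal in the state.

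**Reward Models.** Fix a known $\gamma\in(0,1]$. The *smoothed reward* of an epoch of length $\tau$ is the average of its rewards with weights $w_t\propto\gamma^{\tau-t}$. This covers time-averaged and discount-averaged feedback. The weights are nondecreasing, so
$$
w_1+\dots+w_b\le b/\tau\qquad(b\le\tau).\tag{1}
$$
Let $V_E(\sigma)\in[0,1]$ be the expected smoothed reward of $\sigma$ in $E$.

There are $n\ge2$ epochs, with given lengths $\tau_1,\dots,\tau_n\le H$. In epoch $k$ the learner deploys a controller $\sigma^{(k)}\in\Sigma_{\tau_k}$ and receives its smoothed reward $y_k$. The state carries over to the next epoch. The learner knows $m,S,M,n,H$. It does not know the true environment $E_*$, and it sees neither states nor signals.

The learner records $z_k$, the result of tossing a coin with mean $y_k$. If the instantaneous rewards are known to be binary, it may record $z_k=y_k$ instead. Our results hold under either convention. The *history* $\mathcal H_k$ consists of the pairs $(\sigma^{(i)},z_i)$ for $i<k$.

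**Definition 1 (Path-Dependent Regret).** Let $f_k^E(\sigma)$ be the value of $\sigma$ in $E$ when the initial distribution is replaced by the conditional law, under $E$, of the first state of epoch $k$ given $\mathcal H_k$. Put $g_k^*=\max_{\sigma\in\Sigma_{\tau_k}}f_k^{E_*}(\sigma)$ and
$$
R_{\rm path}(n)=\mathbb E\sum_{k=1}^n(g_k^*-y_k).
$$

Our second benchmark does not depend on the learner's history. It is the only one that needs an assumption.

**Assumption 1.** Every $P_j$ is irreducible and aperiodic, and $\tau_k=\tau_0+\zeta(k-1)$ for positive integers $\tau_0,\zeta$.

Let $\pi_j$ be the stationary law of $P_j$. Let $t_{\rm mix}\ge1$ be the largest total-variation mixing time, at level $1/4$, of the individual matrices $P_j$.

**Definition 2 (Stationary Regret).** Let $v_k$ be the largest value of a controller in $\Sigma_{\tau_k}$ started from any of $\pi_1,\dots,\pi_m$. Put
$$
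R_{\rm stat}(n)=\sum_{k=1}^nv_k-\mathbb E\sum_{k=1}^ny_k .
$$

#### 2.1.1 Discussion of Regret Notions

The weak regret of Fiez et al. (2018) compares with $\mu_*$, the best stationary reward of a fixed arm. Since $v_k\ge\mu_*$, Definition 2 uses a stronger benchmark. It includes state-dependent policies whenever the signal makes them executable. Definition 1 adapts the regret of Cortes et al. (2017), as Fiez et al. proposed. Our epoch lengths depend on the epoch index, because an epoch is no longer attached to one arm.

### 2.2 Technical Challenges and Insufficiency of Existing Methods

**Example 1 (Fixed arms can be poor).** Take two arms and two states. Arm $j$ pays $1$ in state $j$ and $0$ otherwise. After arm $j$ is played, the next state is $j$ with probability $\epsilon$. A fixed arm earns $\epsilon$ per iteration, while alternation earns $1-\epsilon$. For small $\epsilon$, every algorithm that plays one arm per epoch has linear stationary regret.

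**Example 2 (Switching can prevent mixing).** Take states $a,b,a',b'$. Arm 1 sends $a\to a'$ and $b\to b'$. Arm 2 sends $a'\to a$ and $b'\to b$. All other rows are uniform. Each arm is ergodic and mixes in a constant number of steps. Yet alternation from $a$ or $b$ remembers the starting state forever.

Thus long schedules cannot in general be cut into nearly independent pieces. Nor is it enough to discretize the environment. The usual simulation bound needs precision $\varepsilon/H$ in each parameter, which leaves polynomially many candidates in $H$.

## 3. Regret Analysis

We first reduce stationary regret to path-dependent regret. We then prove the structural results and apply them to two algorithms.

### 3.1 Regret Decomposition

**Proposition 1.** *Under Assumption 1, let $k_0=t_{\rm mix}\lceil\log_2n\rceil$. Every algorithm satisfies*
$$
R_{\rm stat}(n)\le R_{\rm path}(n)+k_0(2+\log n)+1 .
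$$

*Proof.* Let $b=\zeta k_0$ and $k>k_0$, so that $\tau_k-b=\tau_{k-k_0}$. Suppose that $\pi_j$ and $\sigma$ attain $v_{k-k_0}$. Consider the controller that plays arm $j$ for $b$ iterations and then runs $\sigma$. From any start, the state after $b$ iterations is within $1/n$ of $\pi_j$ in total variation. The remaining weights are proportional to those of an epoch of length $\tau_{k-k_0}$. By (1),
$$
g_k^*\ge v_{k-k_0}-\frac b{\tau_k}-\frac1n\ge v_{k-k_0}-\frac{k_0}{k-1}-\frac1n .
$$
Sum over $k>k_0$, and bound each of the remaining values $v_k$, at most $k_0$ in number, by $1$. ∎

### 3.2 Preliminaries for Algorithm-Based Regret Bounds

Write $\|A\|$ for the largest absolute row sum of a matrix. A complex matrix $Q$ is a *$\delta$-perturbation* of a stochastic matrix $P$ if its rows sum to $1$ and $|Q(i,i')-P(i,i')|\le\delta P(i,i')$ for all $i,i'$.

The obvious bound for a product of $H$ such matrices is $(1+\delta)^H$. It is useful only when $\delta$ is about $1/H$. The following theorem allows far larger perturbations.

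**Theorem 1 (Stability of Products).** *Let $L\ge2W\log(32^WH)$ and $\delta\le(160L)^{1-W}$. Let $h\le H$, and let $Q_t$ be a $\delta$-perturbation of a $W\times W$ stochastic matrix $P_t$ for each $t\le h$. Then $\|Q_1\cdots Q_h\|\le32^{W-1}$.*

The complete proof is in Appendix B.1.

*Proof (sketch).* If a stochastic matrix is not a permutation, we can split off a component that merges two states. Its weight is comparable to the distance from a permutation. We split the same component off the perturbed matrix. The product then becomes an average of products that repeatedly pass through only $W-1$ states. Between consecutive merges only $O(L)$ randomness accumulates, so the relative error grows by a factor $O(L)$. We conclude by induction on $W$. ∎

**Theorem 2 (Universal Test Set).** *For every $H$ and $\varepsilon\in(0,1]$ there are $D=\mathcal D(H/\varepsilon)$ controllers $\sigma^1,\dots,\sigma^D\in\Sigma_{\le H}$ and a map $c:\Sigma_{\le H}\to[-1,1]^D$ with the following property. For every environment $E$ and every $\sigma\in\Sigma_{\le H}$,*
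$$
\Big|V_E(\sigma)-\sum_{i=1}^Dc_i(\sigma)\,V_E(\sigma^i)\Big|\le\varepsilon .
$$

The complete proof is in Appendix B.2.

*Proof (sketch).* The state and the memory together form an inhomogeneous chain with $SM$ states. Group environments into cells by rounding the logarithms of their transition probabilities. By Theorem 1 and Cauchy's estimate, the Taylor series of every value converges geometrically on each cell. The truncated series give a common linear representation, and a barycentric spanner supplies the test controllers. ∎

The theorem immediately gives a nonadaptive experiment that evaluates all controllers at once.

**Corollary 1.** *Suppose each epoch starts afresh in an environment drawn independently from an unknown population. Then $\mathcal D(H/\varepsilon)\,\varepsilon^{-2}\log(2/\delta)$ epochs, with controllers fixed in advance, suffice to estimate the mean value of every $\sigma\in\Sigma_{\le H}$ within $\varepsilon$, with probability at least $1-\delta$.*

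*Proof.* Apply Theorem 2 with accuracy $\varepsilon/2$ and average over the population. Estimate each of the $D$ test values within $\varepsilon/(2D)$, using Hoeffding's inequality and a union bound. ∎

### 3.3 EpochSampling Algorithm Analysis

Let $N=3Sn^2H$. Let $\mathcal G$ be the finite set of environments with binary rewards in which all initial, transition and reward probabilities are positive multiples of $1/N$. The signal map is arbitrary. Write $p_k^E(z\mid\sigma)$ for the probability under $E$ of recording $z$ in epoch $k$, given $\mathcal H_k$ and the controller $\sigma$.

**Algorithm 1 (EpochSampling).** Let $q_1$ be uniform on $\mathcal G$ and let $\eta=1/\sqrt n$. In epoch $k$:

1. For each $E\in\mathcal G$, find $\sigma_k^E\in\Sigma_{\tau_k}$ that maximizes $f_k^E$ within $1/n$. Put $g_k^E=f_k^E(\sigma_k^E)$.
2. Draw $E\sim q_k$, deploy $\sigma^{(k)}=\sigma_k^E$, and record $z_k$.
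3. Set $q_{k+1}(E)\propto q_k(E)\,e^{\eta g_k^E}\sqrt{p_k^E(z_k\mid\sigma^{(k)})}$ for all $E\in\mathcal G$.

**Theorem 3 (Path-Dependent Regret of EpochSampling).** *For every environment and all epoch lengths $\tau_k\le H$,*
$$
R_{\rm path}(n)\le\sqrt n\;\mathcal D(nH).
$$

The complete proof is in Appendix B.3.

*Proof (sketch).* The factor $e^{\eta g_k^E}$ makes the sampled environment nearly as optimistic as the truth. What remains is the error that a sampled environment makes on its own preferred controller. By Theorem 2, this error is at most about $\sqrt D$ times its root-mean-square error on an independently sampled controller. The likelihood factor controls errors of the latter kind. ∎

Combining Theorem 3 with Proposition 1 gives the following.

**Corollary 2 (Stationary Regret of EpochSampling).** *Under Assumption 1,*
$$
R_{\rm stat}(n)\le\sqrt n\;\mathcal D(n\tau_n)+O(t_{\rm mix}\log^2n).
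$$

#### 3.3.1 Discussion of Regret Bounds

The leading term contains no mixing time, minimum probability, singular value or bias span. The algorithm needs none of these quantities. It also never constructs the test set, which appears only in the analysis.

For fixed $m,S,M$ and coin feedback, the algorithm uses $\mathrm{poly}(n,H)$ arithmetic operations. The grid has polynomial size, and the conditional laws are computed by forward recursion. Step 1 is a dynamic program over distributions on $\Theta\times[M]$, rounded to $\ell_1$ precision $1/(2nH)$ at each iteration. Stochastic matrices do not expand $\ell_1$ distances, so rounding changes each value by at most $1/(2n)$. The exponents are large, and we do not claim that the method is practical.

### 3.4 EpochExp Algorithm Analysis

In the *episodic model*, every epoch has length $H$ and is run in its own environment $E_k$, from a fresh initial state. The sequence $E_1,\dots,E_n$ is arbitrary and fixed in advance. This describes, for example, a different user in every epoch. The regret is
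$$
R_{\rm ep}(n)=\max_{\sigma\in\Sigma_H}\sum_{k=1}^nV_{E_k}(\sigma)-\mathbb E\sum_{k=1}^ny_k .
$$

Take $D$ and $c$ from Theorem 2 with $\varepsilon=1/n$. Partition $[-1,1]^D$ into cubes of side $1/(nD)$. Let $\mathcal A\subseteq\Sigma_H$ contain one controller for each cube that meets $c(\Sigma_H)$.

By the theorem of Kiefer and Wolfowitz (1960), some distribution $\rho$ on $\mathcal A$ satisfies $c(\sigma)^\top(\mathbb E_\rho cc^\top)^{-1}c(\sigma)\le D$ for all $\sigma\in\mathcal A$. Inverses are taken on the span of $c(\mathcal A)$.

**Algorithm 2 (EpochExp).** Let $q_1$ be uniform on $\mathcal A$, let $\eta=1/\sqrt n$, and let $\alpha=\min\{1/2,\eta D\}$. In epoch $k$:

1. Deploy $\sigma^{(k)}\sim\tilde q_k=(1-\alpha)q_k+\alpha\rho$, and observe $y_k$.
2. With $A_k=\mathbb E_{\tilde q_k}cc^\top$, set $\hat y_k(\sigma)=y_k\,c(\sigma)^\top A_k^{-1}c(\sigma^{(k)})$.
3. Set $q_{k+1}(\sigma)\propto q_k(\sigma)\,e^{\eta\hat y_k(\sigma)}$.

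**Theorem 4 (Regret of EpochExp).** *For every sequence of environments, $R_{\rm ep}(n)\le\sqrt n\,\mathcal D(nH)$.*

The complete proof is in Appendix B.4.

*Proof (sketch).* The map $c$ does not depend on the environment. Up to an error of $1/n$ per epoch, the problem is therefore an adversarial linear bandit in dimension $D$. ∎

## 4. Lower Bounds

The first lower bound shows that a power of $\log H$ is necessary in Theorem 4, and that the power must grow with $S$.

**Theorem 5 (Hidden Time Scales).** *Let $m\ge3$ and $S\ge2\ell+4$ for an integer $\ell\ge1$. Put $J=\lfloor\log_2(H/(4\ell))\rfloor$. Suppose that $(m-2)J\ge110$ and $n\ge((m-2)J)^\ell$. For every algorithm in the episodic model there is an environment $E$, with constant signal, such that for $E_1=\dots=E_n=E$,*
$$
R_{\rm ep}(n)\ge\frac{\sqrt n}{46}\Big(\frac{(m-2)J}{110}\Big)^{\ell/2}.
$$

The proof is in Appendix B.5. It uses a lock with $\ell$ stages, each of which must be held for an unknown length of time.

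The second lower bound shows that Theorem 4 fails without a bound on the memory.

**Proposition 2.** *Let $m=S=2$ and $M=H\ge36(n+1)^2$. Every algorithm has $R_{\rm ep}(n)\ge n/6$ on some sequence of environments.*

*Proof.* In $E_k$, let the states be independent coins of bias $k/(n+1)$, and let $\phi$ be the identity. Arm $j_k$ pays $1$ and the other arm pays $0$. Choose $j_1,\dots,j_n$ independently and uniformly. The arms played in epoch $k$ are independent of $j_k$, so the learner's expected total is $n/2$.

Now fix $j_1,\dots,j_n$. A single controller can count heads during the first $9(n+1)^2\le H/4$ iterations, estimate $k$, and then play the corresponding arm. By Chebyshev's inequality it identifies $k$ with probability at least $8/9$. By (1), its value is at least $\frac34\cdot\frac89=\frac23$ in every epoch. ∎

## 5. Conclusion and Future Work

For fixed numbers of arms, states and memory values, the values of all controllers are described by polylogarithmically many numbers. This gives $\sqrt n$ regret, up to polylogarithmic factors, against the stronger benchmarks suggested by Fiez et al. (2018). In the episodic model, it also shows that the cost of a long horizon is polylogarithmic and cannot be removed.

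Two questions remain open. First, the exponent of $\log H$ lies between order $S$ and order $mMS^3$. For a fixed environment, we do not know whether a bound polylogarithmic in $H$ can also be polynomial in $m$. Second, our results do not cover controllers with unbounded memory when the signals are informative. Proposition 2 rules out such an extension for changing environments, but leaves it possible for a fixed one.

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $m,\ S,\ M$ | Numbers of arms, states and memory values |
| $n,\ \tau_k,\ H$ | Number of epochs, length of epoch $k$, bound on the lengths |
| $V_E(\sigma)$ | Expected smoothed reward of $\sigma$ in $E$ |
| $y_k,\ z_k$ | Smoothed reward and recorded feedback |
| $f_k^E(\sigma)$ | Value of $\sigma$ under $E$ given $\mathcal H_k$ |
| $g_k^*,\ v_k$ | Path-dependent and stationary benchmarks |
| $D,\ c(\sigma)$ | Size of the test set, coefficients of $\sigma$ |
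| $\mathcal D(x)$ | A quantity at most $(mSM\log(3x))^{CmMS^3}$ |

## Appendix B. Proofs

### B.1 Proof of Theorem 1

For a stochastic matrix $P$, let $\operatorname{dev}(P)=\max_i\big(1-\max_{i'}P(i,i')\big)$. For the matrix $P_t$, let $g_t(i)$ be the position of a largest entry of row $i$.

**Lemma 1.** *Let $Q_t$ be a $\delta$-perturbation of $P_t$ for $t\le h$. Suppose that $\sum_t\operatorname{dev}(P_t)\le\Lambda$, where $\Lambda\ge1$ and $\delta\Lambda\le1/12$. Then $\|Q_1\cdots Q_h\|\le2$. Moreover, $Q_1\cdots Q_h$ is within $2e^{-\Lambda}$ in norm of a $16\delta\Lambda$-perturbation of $\bar P=P_1\cdots P_h$.*

*Proof.* Run the chain $X_0=i,X_1,\dots,X_h$ with transition matrices $P_t$. Put
$$
Z=\prod_{t=1}^h\frac{Q_t(X_{t-1},X_t)}{P_t(X_{t-1},X_t)},\qquad U=\#\{t:X_t\ne g_t(X_{t-1})\}.
$$
Since $Q_t$ vanishes wherever $P_t$ does, $(Q_1\cdots Q_h)(i,i')=\mathbb E_i[Z;\,X_h=i']$.

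Every factor of $Z$ is within $\delta$ of $1$. For a step that follows $g_t$ we have a second bound. Let $p$ be the probability of that step. Both rows sum to $1$, so the corresponding entry of $Q_t$ differs from $p$ by at most $\delta\min\{p,1-p\}\le2\delta p(1-p)$. That factor is therefore within $2\delta\operatorname{dev}(P_t)$ of $1$. Hence
$$
|Z-1|\le e^{\delta(U+2\Lambda)}-1 .
$$
Conditioning step by step also gives
$$
\mathbb E_i\,e^U\le\prod_t\big(1+(e-1)\operatorname{dev}(P_t)\big)\le e^{2\Lambda}.
$$

Write $Q_1\cdots Q_h-\bar P=\Delta_1+\Delta_2$, where $\Delta_1(i,i')=\mathbb E_i[Z-1;\,X_h=i',\,U\le4\Lambda]$. Entrywise,
$$
|\Delta_1|\le(e^{6\delta\Lambda}-1)\bar P\le8\delta\Lambda\,\bar P .
$$
On the event $U>4\Lambda$ we have $\delta(U+2\Lambda)\le U/8\le U-7\Lambda/2$. Therefore $\|\Delta_2\|\le e^{-3\Lambda/2}$, and $\|Q_1\cdots Q_h\|\le1+\frac23+e^{-3/2}\le2$.

Let $s=\Delta_1\mathbf 1=-\Delta_2\mathbf 1$. Its entries have modulus at most $\min\{8\delta\Lambda,e^{-\Lambda}\}$. The matrix $\bar P+\Delta_1-\operatorname{diag}(s)\bar P$ has row sums $1$ and is the required perturbation. ∎

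We also use an elementary bound. Suppose that every product of consecutive matrices among $A_1,\dots,A_h$ has norm at most $B\ge1$, and that $\|A_t'-A_t\|\le\xi$ for all $t$. Expanding in the differences gives
$$
\|A_1'\cdots A_h'\|\le\sum_{i=0}^h\binom hi\xi^iB^{i+1}=B(1+B\xi)^h.\tag{2}
$$

We prove Theorem 1 by induction on $W$, with $H$ and $L$ fixed. For $W=1$ every factor equals $1$. Let $W\ge2$, and put
$$
B=32^{W-2},\qquad\xi=\frac1{32^WH}.
$$
Then $B\xi H=1/1024$, $e^{-L/(2W)}\le\xi$, $L\ge4$ and $\delta L\le1/160$.

**Step 1: splitting off a merge.** We define $a_t\in[\operatorname{dev}(P_t),1]$ and a $0/1$ stochastic matrix $C_t$ with a zero column, such that $P_t\ge(a_t/W)C_t$ entrywise.

- If $g_t$ is not injective, take $a_t=1$ and let $C_t$ be the matrix of the map $g_t$.
- If $g_t$ is a permutation, take $a_t=\operatorname{dev}(P_t)$. In a row attaining $\operatorname{dev}(P_t)$, redirect $g_t$ to the largest of the other entries, which is at least $a_t/W$. Let $C_t$ be the matrix of the resulting map, which is not injective.

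In both cases we use that the largest entry of a row is at least $1/W$. Put $q_t=a_t/(2W)$ and
$$
P_t'=\frac{P_t-q_tC_t}{1-q_t},\qquad Q_t'=\frac{Q_t-q_tC_t}{1-q_t}.
$$
Since $P_t-q_tC_t\ge P_t/2$, the matrix $P_t'$ is stochastic and $Q_t'$ is a $2\delta$-perturbation of it. Since $P_t'\le2P_t$, we have $\operatorname{dev}(P_t')\le2a_t$.

**Step 2: blocks.** Divide $\{1,\dots,h\}$ greedily into consecutive *full blocks*, on each of which $\sum a_t\in[L,L+1)$, and one last block on which $\sum a_t<L$.

Call a product *short* if it runs over consecutive indices from at most two blocks and its factor at index $t$ is $Q_t$ or $Q_t'$. Empty products are allowed. Lemma 1 applies to a short product with parameters $2\delta$ and $\Lambda=5L\ge4(L+1)$. So a short product has norm at most $2$. It is also within $2e^{-5L}\le\xi$ of a $160\delta L$-perturbation of a stochastic matrix.

On a full block $I$, use $Q_t=q_tC_t+(1-q_t)Q_t'$ and expand according to the first index at which $C_t$ is chosen:
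$$
\prod_{t\in I}Q_t=\sum_{u\in I}\alpha_u\Big(\prod_{t<u}Q_t'\Big)C_u\Big(\prod_{t>u}Q_t\Big)+\alpha_\emptyset\prod_{t\in I}Q_t' .
$$
All indices range over $I$. The coefficients $\alpha_u=q_u\prod_{t<u}(1-q_t)$ and $\alpha_\emptyset=\prod_t(1-q_t)$ are nonnegative and sum to $1$. Also $\alpha_\emptyset\le e^{-L/(2W)}\le\xi$.

Let $\bar Q_I$ be the sum over $u$, divided by $1-\alpha_\emptyset$. It is a convex combination of matrices of norm at most $4$. Hence
$$
\Big\|\prod_{t\in I}Q_t-\bar Q_I\Big\|=\alpha_\emptyset\Big\|\prod_{t\in I}Q_t'-\bar Q_I\Big\|\le6\xi .\tag{3}
$$

**Step 3: reducing the dimension.** A product of $\bar Q_I$ over $b\ge1$ consecutive full blocks is a convex combination of matrices
$$
A_0C_{u_1}A_1C_{u_2}\cdots C_{u_b}A_b ,
$$
in which every $A_i$ is short. Because $C_{u_i}$ has a zero column, it factors as $X_iY_i$, where $X_i$ and $Y_i$ are stochastic matrices of sizes $W\times(W-1)$ and $(W-1)\times W$. The displayed matrix equals
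$$
(A_0X_1)\,(Y_1A_1X_2)\cdots(Y_{b-1}A_{b-1}X_b)\,(Y_bA_b).
$$

Multiplying on either side by a stochastic matrix does not increase norms, and it preserves the relation of being a perturbation of a given size. So each middle factor is within $\xi$ of a $160\delta L$-perturbation of a stochastic matrix of size $W-1$.

Since $160\delta L\le(160L)^{2-W}$, the induction hypothesis and (2) bound the middle product by $B(1+B\xi)^H\le2B$. The two outer factors have norm at most $2$ each. Thus every product of consecutive matrices $\bar Q_I$ has norm at most $8B$.

By (2) and (3), the product of the $Q_t$ over all full blocks has norm at most $8B(1+48B\xi)^H\le16B$. The last block contributes a factor of at most $2$. The total is at most $32B=32^{W-1}$. ∎

### B.2 Proof of Theorem 2

Put $W=SM$, $d=mS^2$, $L=2W\log(32^WH)$ and $\delta=(160L)^{1-W}$. Fix $\varepsilon_0\in(0,1]$, to be chosen at the end.

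**Step 1: the joint chain.** Given $\sigma$ and $\phi$, the state and memory form a Markov chain on $\Theta\times[M]$. Suppose $\sigma_t(x,\phi(\theta))=(j,x')$. Then row $(\theta,x)$ of its $t$-th transition matrix $G_t$ puts mass $P_j(\theta,\theta')$ on $(\theta',x')$. Set $\bar r_t(\theta,x)=r(\theta,j)$, and let $\bar\beta$ be $\beta$ placed on memory value $1$. Then
$$
V_E(\sigma)=\sum_tw_t\,\bar\beta\,G_1\cdots G_{t-1}\,\bar r_t .\tag{4}
$$

This is a polynomial in $P=(P_1,\dots,P_m)$ and is bilinear in $(\beta,r)$. Replacing every $P_j$ by a $\delta$-perturbation replaces every $G_t$ by a $\delta$-perturbation. By Theorem 1, the polynomial (4) then has modulus at most $32^W$.

**Step 2: cells.** Let $\xi=\varepsilon_0/(2H)$. Replace each entry $P_j(\theta,\theta')$ by $(1-\xi)P_j(\theta,\theta')+\xi/S$, and call the resulting tuple $\tilde P$. By coupling, this changes every value by at most $H\xi=\varepsilon_0/2$. All entries of $\tilde P$ lie in $[\xi/S,1]$.

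Put two such tuples in the same *cell* if the integers $\lfloor(4/\delta)\log\tilde P_j(\theta,\theta')\rfloor$ agree in all $d$ coordinates. There are at most $\big(2+(4/\delta)\log(S/\xi)\big)^d$ cells. Choose a representative $P^0$ of each nonempty cell. Every $\tilde P$ in that cell satisfies, entrywise,
$$
|\tilde P-P^0|\le(e^{\delta/4}-1)P^0\le(\delta/2)P^0 .
$$

**Step 3: truncation.** Let $F(z)=\sum_iF_iz^i$ be (4) evaluated at $P^0+z(\tilde P-P^0)$. For complex $|z|\le2$, these matrices are $\delta$-perturbations of those in $P^0$. So $|F(z)|\le32^W$ on that disk, and Cauchy's estimate gives $|F_i|\le32^W2^{-i}$. With $q=\lceil5W+\log_2(2/\varepsilon_0)\rceil$, the terms with $i>q$ sum to at most $\varepsilon_0/2$ in modulus. Therefore
$$
\Big|V_E(\sigma)-\sum_{i\le q}F_i\Big|\le\varepsilon_0 .
$$

The sum is a polynomial of degree at most $q$ in the entries of $\tilde P-P^0$, and it is bilinear in $(\beta,r)$. Its coefficients depend only on $\sigma$, $\phi$ and the cell.

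Define a vector $\psi(E)$ with one block of coordinates for each pair of a signal map and a cell. In the block to which $E$ belongs, list all products of one entry of $\beta$, one entry of $r$, and one monomial of degree at most $q$ in $\tilde P-P^0$. Set the other blocks to zero. Collecting the coefficients into a vector $\chi(\sigma)$ gives
$$
|V_E(\sigma)-\langle\chi(\sigma),\psi(E)\rangle|\le\varepsilon_0\qquad\text{for all }E\text{ and }\sigma\in\Sigma_{\le H}.\tag{5}
$$
The dimension is at most
$$
S^S\Big(2+\frac4\delta\log\frac S\xi\Big)^d\,d\,(q+1)^d\le\big(W\log(3H/\varepsilon_0)\big)^p ,
$$
where $p=C_0Wd$ for an absolute constant $C_0\ge1$.

**Step 4: a spanner.** We use the barycentric spanner of Awerbuch and Kleinberg (2008). Among the finitely many vectors $\chi(\sigma)$, choose a basis $\chi(\sigma^1),\dots,\chi(\sigma^D)$ of their span with largest absolute determinant. By Cramer's rule, $\chi(\sigma)=\sum_ic_i(\sigma)\chi(\sigma^i)$ with $|c_i(\sigma)|\le1$. By (5), the error in Theorem 2 is at most $(D+1)\varepsilon_0$.

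Let $\lambda=\log(3H/\varepsilon)\ge1$, and take $\varepsilon_0=e^{-16p^2\lambda}$. Then
$$
D+1\le2(32p^2W\lambda)^p\le e^{7p^2\lambda},
$$
so $(D+1)\varepsilon_0\le e^{-\lambda}\le\varepsilon$. Since $p=C_0mMS^3$, the first inequality also gives $D=\mathcal D(H/\varepsilon)$. ∎

### B.3 Proof of Theorem 3

We may assume that the rewards of $E_*$ are binary. Indeed, under coin feedback, replacing each reward distribution by a Bernoulli distribution with the same mean changes neither the joint law of states and history nor the expected rewards.

Every possible history has positive probability under each $E\in\mathcal G$, so the algorithm is well defined. The law $p_k^E(\cdot\mid\sigma)$ is supported on $[0,1]$ and has mean $f_k^E(\sigma)$. We abbreviate the superscript $E_*$ by $*$.

**Step 1: a grid approximation.** For every probability vector $x$ on at most $S$ points, there is a probability vector $x^\circ\ge(1-S/N)x$ whose entries are positive multiples of $1/N$. To get it, start from the entries $(\lfloor(N-S)x_i\rfloor+1)/N$ and add the missing mass to any one of them.

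Apply this to all distributions that define $E_*$, keeping $\phi$, and call the result $E^\circ\in\mathcal G$. The probability of a full trajectory contains at most $3nH$ factors that depend on the environment. So, under any fixed learning policy, the trajectory laws satisfy
$$
\mathbb P^{E^\circ}\ge(1-1/n)\,\mathbb P^*.\tag{6}
$$
In particular their total variation distance is at most $1/n$. Also, almost surely,
$$
\prod_{k=1}^n\frac{p_k^{E^\circ}(z_k\mid\sigma^{(k)})}{p_k^*(z_k\mid\sigma^{(k)})}\ge\frac12 .\tag{7}
$$

Let $\sigma_k^*$ be a function of $\mathcal H_k$ that attains $g_k^*$, defined arbitrarily on histories that are impossible under $E_*$. Consider the policy that follows the algorithm for $k-1$ epochs and then deploys $\sigma_k^*$. By (6), $\mathbb E^{E^\circ}f_k^{E^\circ}(\sigma_k^*)\ge\mathbb Eg_k^*-1/n$. Changing the outer expectation to the true law costs at most $1/n$. So does the approximate maximization in the algorithm. Hence
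$$
\mathbb E\,g_k^{E^\circ}\ge\mathbb E\,g_k^*-3/n .\tag{8}
$$

**Step 2: optimism.** Define
$$
h_k(E,\sigma)=1-\sum_z\sqrt{p_k^E(z\mid\sigma)\,p_k^*(z\mid\sigma)},
$$
$$
\bar h_k=\sum_{E,E'}q_k(E)q_k(E')\,h_k(E,\sigma_k^{E'}),\qquad\bar g_k=\sum_Eq_k(E)\,g_k^E ,
$$
and the potential
$$
\Phi_k=\frac1{|\mathcal G|}\sum_{E\in\mathcal G}\ \prod_{i<k}e^{\eta(g_i^E-g_i^*)}\sqrt{\frac{p_i^E(z_i\mid\sigma^{(i)})}{p_i^*(z_i\mid\sigma^{(i)})}} .
$$
The summands are proportional to $q_k(E)$. Therefore
$$
\mathbb E\Big[\frac{\Phi_{k+1}}{\Phi_k}\,\Big|\,\mathcal H_k,\sigma^{(k)}\Big]=\sum_Eq_k(E)\,e^{\eta(g_k^E-g_k^*)}\big(1-h_k(E,\sigma^{(k)})\big).
$$
For $|x|\le1$ and $h\ge0$ we have $(1-h)e^x\le1+x+x^2-h/3$. Together with $\log u\le u-1$, this gives
$$
\mathbb E[\log\Phi_{k+1}-\log\Phi_k\mid\mathcal H_k]\le\eta(\bar g_k-g_k^*)+\eta^2-\bar h_k/3 .
$$
We have $\Phi_1=1$. Keeping only the term $E^\circ$ and using (7) and (8), we get $\mathbb E\log\Phi_{n+1}\ge-\log|\mathcal G|-1-3\eta$. Summing over $k$ yields
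$$
\sum_k\mathbb E(g_k^*-\bar g_k)\le\sqrt n\,(\log|\mathcal G|+5)-\frac{\sqrt n}3\sum_k\mathbb E\,\bar h_k .\tag{9}
$$

**Step 3: decoupling.** Apply Theorem 2 with $\varepsilon=1/n$, and fix $\mathcal H_k$. Each $f_k^E$ is the value function of an environment. So the vector $u_E=\big(f_k^E(\sigma^i)-f_k^*(\sigma^i)\big)_{i\le D}$ satisfies
$$
|f_k^E(\sigma)-f_k^*(\sigma)-\langle c(\sigma),u_E\rangle|\le2/n\qquad\text{for all }\sigma.\tag{10}
$$

Let $E,E'$ be independent draws from $q_k$. Put $c_E=c(\sigma_k^E)$ and $A=\mathbb E\,c_Ec_E^\top$, with pseudoinverse $A^+$. Every $c_E$ lies in the range of $A$, so Cauchy–Schwarz gives
$$
\mathbb E\langle c_E,u_E\rangle\le\sqrt{\mathbb E\,c_E^\top A^+c_E}\,\sqrt{\mathbb E\,u_E^\top Au_E}\le\sqrt{D\,\mathbb E\langle c_{E'},u_E\rangle^2}.
$$

The means of two laws on $[0,1]$ differ by at most their total variation distance. Hence $|f_k^E(\sigma)-f_k^*(\sigma)|\le\sqrt{2h_k(E,\sigma)}$. By (10), the right side of the last display is at most $\sqrt D\big(\sqrt{2\bar h_k}+2/n\big)$. Using (10) once more,
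$$
\bar g_k-\mathbb E[y_k\mid\mathcal H_k]=\sum_Eq_k(E)\,(f_k^E-f_k^*)(\sigma_k^E)\le\sqrt{2D\bar h_k}+\frac{4\sqrt D}n .
$$

Finally, $\sqrt{2D\bar h_k}\le\frac{\sqrt n}3\bar h_k+\frac{3D}{2\sqrt n}$. Summing over $k$ and adding (9), we obtain
$$
R_{\rm path}(n)\le\sqrt n\,\big(\log|\mathcal G|+5+\tfrac32D\big)+4\sqrt D .
$$
Since $\log|\mathcal G|=O(mS^2\log N)$ and $D=\mathcal D(nH)$, the theorem follows. ∎

### B.4 Proof of Theorem 4

If $\eta D>1/2$, then $R_{\rm ep}(n)\le n\le2D\sqrt n$. So assume that $\alpha=\eta D$.

Since $A_k\succeq\alpha\,\mathbb E_\rho cc^\top$, we have $|c(\sigma)^\top A_k^{-1}c(\sigma')|\le D/\alpha=\sqrt n$ for all $\sigma,\sigma'\in\mathcal A$. In particular $|\eta\hat y_k|\le1$. The exponential weights potential, with $e^x\le1+x+x^2$, then gives for every $\sigma\in\mathcal A$
$$
\sum_k\hat y_k(\sigma)-\sum_k\langle q_k,\hat y_k\rangle\le\frac{\log|\mathcal A|}\eta+\eta\sum_k\langle q_k,\hat y_k^2\rangle .\tag{11}
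$$

Let $u_k=(V_{E_k}(\sigma^i))_{i\le D}$. By Theorem 2, $V_{E_k}$ is uniformly within $1/n$ of $\langle c(\cdot),u_k\rangle$. Given the past, the mean of $\hat y_k(\sigma)$ is therefore within $1/\sqrt n$ of $\langle c(\sigma),u_k\rangle$, and within $2/\sqrt n$ of $V_{E_k}(\sigma)$.

Since $q_k\le2\tilde q_k$, we also have
$$
\langle q_k,\hat y_k^2\rangle\le2\,c(\sigma^{(k)})^\top A_k^{-1}c(\sigma^{(k)}),
$$
which has conditional mean at most $2D$. Taking expectations in (11),
$$
\sum_kV_{E_k}(\sigma)-\mathbb E\sum_k\langle q_k,V_{E_k}\rangle\le\sqrt n\,(\log|\mathcal A|+2D+4).
$$

Playing $\tilde q_k$ in place of $q_k$ costs at most $\alpha n=D\sqrt n$. Every controller in $\Sigma_H$ has value within $3/n$ of its representative in $\mathcal A$, in every environment. Finally, $\log|\mathcal A|\le D\log(2nD+1)$. Adding these terms proves the theorem. ∎

### B.5 Proof of Theorem 5

**The environments.** There is an arm *wait*, an arm *cash*, and $m-2$ *keys*. The states are $(i,0)$ and $(i,1)$ for $i\le\ell$, together with *open*, *fail*, *win* and *lose*. Any further states are unused. The initial state is $(1,0)$. Rewards are deterministic: $1$ in *win*, $0$ in *lose*, and $1/2$ elsewhere.

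A *secret* $s$ specifies, for every $i\le\ell$, a key $j_i$ and a rate $p_i\in\{2^{-1},\dots,2^{-J}\}$. Given $s$ and $\Delta\in[0,1/4]$, the transitions are as follows.

- The states *win* and *lose* are absorbing.
- *Wait* moves $(i,0)$ to $(i,1)$ with probability $p_i$, and moves $(i,1)$ to *fail* with probability $p_i$. Otherwise it leaves the state unchanged.
- Key $j_i$ moves $(i,1)$ to $(i+1,0)$, or to *open* if $i=\ell$. Every other use of a key in $(i,0)$ or $(i,1)$ leads to *fail*. Keys leave *open* and *fail* unchanged.
- *Cash* moves every nonabsorbing state to *win* or *lose*. The probability of *win* is $1/2+\Delta$ from *open*, and $1/2$ from the other states.

The signal is constant, so a controller is a sequence of arms. Let $b_s(\sigma)$ be the probability of being in *open* when *cash* is first played, or $0$ if it is never played. Let $\omega(\sigma)$ be the total weight of the later iterations. The smoothed reward equals $(1\pm\omega(\sigma))/2$, where the plus sign has probability $1/2+\Delta b_s(\sigma)$. Thus the value of $\sigma$ is $1/2+\Delta\,\omega(\sigma)b_s(\sigma)$.

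**One schedule tests few secrets.** We have $b_s(\sigma)=0$ unless the first $\ell$ keys are played before the first *cash* and equal $j_1,\dots,j_\ell$. In that case
$$
b_s(\sigma)=\prod_{i=1}^\ell n_ip_i(1-p_i)^{n_i-1},
$$
where $n_i$ is the number of waits immediately preceding the $i$-th key. For an integer $x\ge1$, comparing each term with the integral over $[2^{-a-1},2^{-a}]$ gives
$$
\sum_{a=1}^Jx\,2^{-a}(1-2^{-a})^{x-1}\le2\int_0^1x(1-p)^{x-1}\,dp=2 .
$$
Hence the average of $b_s(\sigma)$ over all secrets is at most $1/K$, where $K=((m-2)J/2)^\ell$.

**Each secret has a good schedule.** Use the correct keys with $n_i=1/p_i$, and then play *cash*. This takes at most $\ell(2^J+1)+1\le H/2$ iterations. So $\omega\ge1/2$ by (1), and $b_s\ge e^{-\ell}$. The optimal value is therefore at least $1/2+\Delta e^{-\ell}/2$.

**Change of measure.** We finish as in Auer et al. (2002). When $\Delta=0$, the law $\mathbb P_0$ of the interaction does not depend on $s$. Put $G_s=\sum_kb_s(\sigma^{(k)})\in[0,n]$, and fix a secret $s$ with $\mathbb E_0G_s\le n/K$. Take
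$$
\Delta=e^{-\ell}\sqrt{\frac K{128\,n}}\le\frac14,
$$
and let $\mathbb P_s$ be the resulting law of the interaction.

The relative entropy of a fair coin with respect to a coin of mean $1/2+x$ is at most $4x^2$ for $0\le x\le1/4$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le4\Delta^2n/K$. By Pinsker's inequality, the total variation distance is at most $e^{-\ell}/8$.

Since $K\ge55^\ell\ge8e^\ell$, it follows that $\mathbb E_sG_s\le ne^{-\ell}/4$. Therefore
$$
R_{\rm ep}(n)\ge\Delta\Big(\frac{ne^{-\ell}}2-\mathbb E_sG_s\Big)\ge\frac{e^{-2\ell}\sqrt{Kn}}{4\sqrt{128}}\ge\frac{\sqrt n}{46}\Big(\frac{(m-2)J}{110}\Big)^{\ell/2},
$$
where the last step uses $2e^4<110$. ∎
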